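\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fro}{\mathrm{F}}

\title{Smoothness of Data-adaptive Kernel Learning\\ by Convex Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Liu, Huang, Gong, Yang and Li that the objective of data-adaptive non-parametric kernel (DANK) learning has a Lipschitz gradient. The original proof bounds the optimal data-adaptive matrix and then estimates how it moves with the dual variable. Neither estimate is needed. Up to sign and an affine term, the objective is one of two convex functions whose sum is an explicit quartic polynomial, so its curvature is at most that of the polynomial. A single Hessian computation then gives the theorem for both classification and regression. The resulting Lipschitz constant never exceeds the original one, and its second term is smaller by a factor of at least the sample size.
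\end{abstract}

\noindent{\bf Keywords:} kernel learning, Lipschitz gradient, convex trace functions, Moreau decomposition

\section{Introduction}

The accuracy of a support vector machine (SVM) depends on its kernel, and one way to choose the kernel is to optimize the Gram matrix together with the classifier \citep{lanckriet}. This leads to a max-min problem whose outer objective is the optimal value of a matrix program. Such a value function need not be differentiable. When it has a Lipschitz gradient, the accelerated method of \citet{nesterov} reaches error $\mathcal{O}(1/t^2)$ after $t$ iterations.

The DANK model of \citet{liu} multiplies a given $n\times n$ Gram matrix $K$ entrywise by a learned positive semi-definite (PSD) matrix $F$. Their main theorem, stated in their Section~3.1, says that the outer objective has a Lipschitz gradient with constant
\begin{equation}\label{eq:L}
L=\kappa\Big(n+\frac{3nC^2\|K\|_{\Fro}}{4\eta}\Big).
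\end{equation}
Here $\kappa$ bounds the kernel, $C$ bounds the dual variables, and $\eta$ is a regularization parameter. This is the theorem that we prove again.

\subsection{Review of Smoothness Arguments}\label{sec:review}

The relevant earlier arguments fall into two groups: those that follow the inner optimizer, and those that compare convex functions.

The first group expresses the gradient through the inner optimizer and shows that this optimizer is stable. General results of this kind appear in \citet{nesterov} and \citet[Lemma~4.3]{lin}. In kernel learning, \citet{ying} compute the gradient of the indefinite SVM objective of \citet{luss} and prove that it is Lipschitz. The proof of \citet{liu}, which is the only proof of \eqref{eq:L} that we know, also belongs to this group. It solves the inner problem by singular value thresholding \citep{cai} and then takes four steps:
i) it bounds the largest eigenvalue of the optimal $F$;
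ii) it bounds the change in the optimal $F$, using non-expansiveness of thresholding;
iii) it obtains the gradient from a differentiability theorem for optimal value functions;
iv) it combines the two bounds through a spectral norm inequality for Hadamard products.

The second group starts from \citet{moreau}: if two convex functions add up to $\frac12\|\cdot\|_2^2$, then each has a $1$-Lipschitz gradient. See \citet{hup} and \citet{bc} for later accounts, and \citet{pv} and \citet{ww} for versions on open convex sets. Comparison with a non-quadratic function, often a quartic, is known as relative smoothness \citep{bbt,lfn}. We use this comparison principle together with the classical proof, by Peierls' inequality, that trace functions are convex \citep[see][]{carlen}. Neither tool is new, and we prove both in the form needed.

\subsection{Contributions}

Our observation is that the comparison principle applies to DANK, although the matrix being thresholded depends quadratically on the dual variable. The reason is the scalar identity
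\begin{equation}\label{eq:scalar}
t^2=\varphi(t)+\psi(t),\qquad \varphi(t):=(t-\tau/2)_+^2,\qquad \psi(t):=t^2-(t-\tau/2)_+^2,
\end{equation}
where $\tau\ge0$ is the low-rank regularization parameter. This is a one-dimensional case of Moreau's decomposition, and $\psi$ is a Huber function. Both parts are convex \emph{and nondecreasing} on $[0,\infty)$, so they remain convex when composed with a nonnegative convex quadratic. The consequences are as follows.
\begin{itemize}
\item In the proof, steps i)--iv) are replaced by Jensen's inequality and the comparison principle. The optimal $F$ is never bounded or perturbed, and the only quantitative estimate concerns the Hessian of a polynomial.
\item In the constant, we obtain $L_\star\le\kappa\big(n+3C^2\|K\|_{\Fro}/(4\eta)\big)\le L$ under the original hypotheses. An example attains $L_\star$.
\item In regression, the corresponding theorem follows by a substitution, with no second round of matrix estimates.
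\end{itemize}
The large-scale approximation bounds in Section~4 of \citet{liu} are separate results and are not considered here.

\subsection{Notation}

{\bf Matrices and vectors:} We write $\one$ for the all-one vector, $\odot$ for the entrywise product, $\mathcal{S}^n_+$ for the PSD cone, and $A\preceq B$ when $B-A\in\mathcal{S}^n_+$. The segment joining $u$ and $v$ is $[u,v]$, and $t_+=\max(t,0)$.

{\bf Norms and traces:} The symbols $\|\cdot\|_2$, $\|\cdot\|_{\Fro}$ and $\|\cdot\|_*$ denote the Euclidean (or spectral), Frobenius and nuclear norms, and $\langle A,B\rangle=\tr(A^\top B)$. If a symmetric matrix $A$ has eigenvalues $\lambda_i$, then $\tr\chi(A)=\sum_i\chi(\lambda_i)$.

{\bf Convex functions:} We use two textbook facts about a convex function $\R^n\to\R$. It has a subgradient at every point, and it is continuously differentiable if that subgradient is everywhere unique \citep[Theorems~23.4, 25.1 and~25.5]{rock}.

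\subsection{Paper Organization}

Section~\ref{sec:model} recalls the model and establishes the convex splitting. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:svr} treats support vector regression (SVR). Section~\ref{sec:conc} concludes. Appendix~\ref{app} contains the three remaining proofs.

\section{The DANK Objective in SVM}\label{sec:model}

In this section, we write the objective as a trace function and show that it is a convex summand of a quartic polynomial.

\subsection{Model Formulation}

Let $K\in\mathcal{S}^n_+$ be the Gram matrix of a kernel bounded by $\kappa$, so that $|K_{ij}|\le\kappa$. Let $y\in\{-1,1\}^n$ be the labels and $Y=\diag(y)$. Fix $C>0$, $\eta>0$ and $\tau\ge0$. For $u\in\R^n$ and $F\in\mathcal{S}^n_+$, put
\[
E(u,F)=-\tfrac12u^\top(F\odot K)u+\eta\|F-\one\one^\top\|_{\Fro}^2+\tau\eta\|F\|_*.
\]
The DANK classifier maximizes
\begin{equation}\label{eq:h}
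h(\alpha)=\one^\top\alpha+\min_{F\in\mathcal{S}^n_+}E(Y\alpha,F)
\end{equation}
over $\mathcal{A}=\{\alpha:\alpha^\top y=0,\ 0\le\alpha\le C\one\}$. We regard $h$ as a function on all of $\R^n$.

The inner problem is governed by the matrix
\[
A(u)=\one\one^\top+\frac1{4\eta}K\odot uu^\top.
\]
For every $v\in\R^n$,
\begin{equation}\label{eq:quad}
v^\top A(u)v=(\one^\top v)^2+\frac1{4\eta}(v\odot u)^\top K(v\odot u)
\end{equation}
is a nonnegative convex function of $u$, because $K$ is PSD. In particular, $A(u)$ is PSD.

\subsection{A Convex Splitting}

With $\varphi$ and $\psi$ as in \eqref{eq:scalar}, define
\[
f(u)=\eta\tr\varphi(A(u)),\qquad g(u)=\eta\tr\psi(A(u)).
\]
Their sum is the polynomial
\begin{equation}\label{eq:q}
q(u):=f(u)+g(u)=\eta\|A(u)\|_{\Fro}^2
=\eta n^2+\frac12u^\top Ku+\frac1{16\eta}\sum_{i,j}K_{ij}^2u_i^2u_j^2.
\end{equation}
The first lemma identifies $f$ with the inner problem.

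\begin{lemma}\label{lem:value}
For every $u\in\R^n$, we have $\min_{F\in\mathcal{S}^n_+}E(u,F)=\eta n^2-f(u)$.
\end{lemma}
\begin{proof}
Let $\lambda_i$ be the eigenvalues of $A(u)$, and let $G$ be the matrix of $F$ in a corresponding orthonormal eigenbasis. Since $F$ is PSD, we have $\|F\|_*=\tr F$ and $G_{ii}\ge0$. Expanding the square gives
\[
\frac{E(u,F)}{\eta}-n^2=\|F\|_{\Fro}^2-2\big\langle F,A(u)-\tfrac\tau2I\big\rangle
\ge\sum_i\Big(G_{ii}^2-2\big(\lambda_i-\tfrac\tau2\big)G_{ii}\Big)\ge-\sum_i\varphi(\lambda_i).
\]
Equality holds throughout for $G=\diag\big((\lambda_i-\tau/2)_+\big)$.
\end{proof}

\noindent{\bf Remark:} The minimizer is the thresholded matrix found by \citet{liu}. Our proof uses only the minimum value.

\begin{lemma}\label{lem:convex}
Both $f$ and $g$ are convex on $\R^n$.
\end{lemma}
\begin{proof}
Let $\chi$ be $\varphi$ or $\psi$. Since $\varphi'(t)=2(t-\tau/2)_+$ and $\psi'(t)=2\min(t,\tau/2)$, the function $\chi$ is convex and nondecreasing on $[0,\infty)$. Let $w_j$ be orthonormal eigenvectors of $A(u)$, with eigenvalues $\lambda_j\ge0$. For any orthonormal basis $(v_i)$, Jensen's inequality gives
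\[
\sum_i\chi\big(v_i^\top A(u)v_i\big)\le\sum_{i,j}(v_i^\top w_j)^2\chi(\lambda_j)=\tr\chi(A(u)),
\]
with equality when $v_i=w_i$. Thus $\tr\chi(A(u))$ is the maximum of the left side over all orthonormal bases. For each fixed basis the left side is convex in $u$ by \eqref{eq:quad}, and a maximum of convex functions is convex.
\end{proof}

\section{Gradient-Lipschitz Continuity in SVM}\label{sec:main}

To pass from $q$ to $f$, we need the comparison principle of Section~\ref{sec:review} in the following form. For twice differentiable summands it is immediate from $0\preceq\nabla^2f\preceq\nabla^2q$.

\begin{lemma}\label{lem:sum}
Let $f,g:\R^n\to\R$ be any convex functions whose sum $q$ is twice continuously differentiable. Then $f$ is continuously differentiable, and
\[
\|\nabla f(u)-\nabla f(v)\|_2\le\max_{z\in[u,v]}\|\nabla^2q(z)\|_2\,\|u-v\|_2\qquad\text{for all }u,v\in\R^n.
\]
\end{lemma}
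\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

Bounding the Hessian of \eqref{eq:q} now gives the main theorem.

\begin{theorem}\label{thm:main}
The function $h$ in \eqref{eq:h} is continuously differentiable. For all $\alpha_1,\alpha_2\in[-C,C]^n$, and hence for all $\alpha_1,\alpha_2\in\mathcal{A}$,
\[
\|\nabla h(\alpha_1)-\nabla h(\alpha_2)\|_2\le L_\star\|\alpha_1-\alpha_2\|_2,
\]
where
\[
L_\star:=\|K\|_2+\frac{3C^2}{4\eta}\max_i\sum_jK_{ij}^2\ \le\ \kappa\Big(n+\frac{3C^2\|K\|_{\Fro}}{4\eta}\Big).
\]
In particular, $\nabla h$ is Lipschitz on $\mathcal{A}$ with the constant $L$ of \eqref{eq:L}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\noindent{\bf Remark:} The gradient formula needed by the accelerated method follows at once. Let $F$ be optimal at $\alpha$. The differentiable function $\beta\mapsto\one^\top\beta+E(Y\beta,F)-h(\beta)$ is nonnegative on $\R^n$ and vanishes at $\alpha$. Its gradient at $\alpha$ is therefore zero, which means $\nabla h(\alpha)=\one-Y(F\odot K)Y\alpha$.

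\medskip
\noindent{\bf Remark:} The constant $L_\star$ can be attained. Take $\tau=0$, $K=\kappa I$, and equally many labels of each sign. Then $f=q$, and for $0\le t\le C$ we have $t\one\in\mathcal{A}$ and
\[
\nabla h(t\one)=\Big(1-\kappa t-\frac{\kappa^2t^3}{4\eta}\Big)\one.
\]
At $t=C$ the scalar factor has derivative $-\kappa-3\kappa^2C^2/(4\eta)=-L_\star$. No smaller constant is valid for this instance.

\section{The DANK Objective in SVR}\label{sec:svr}

In this section, $y\in\R^n$ is a vector of targets and $\varepsilon\ge0$ is the insensitivity parameter. The regression objective of \citet[Section~5]{liu} is
\[
h_{\mathrm r}(\hat\alpha,\check\alpha)=y^\top(\hat\alpha-\check\alpha)-\varepsilon\one^\top(\hat\alpha+\check\alpha)+\min_{F\in\mathcal{S}^n_+}E(\hat\alpha-\check\alpha,F),
\]
and its feasible points satisfy $\hat\alpha,\check\alpha\in[0,C]^n$.

\begin{theorem}\label{thm:svr}
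The function $h_{\mathrm r}$ is continuously differentiable. For all $\hat\alpha_1,\check\alpha_1,\hat\alpha_2,\check\alpha_2\in[0,C]^n$,
\[
\|\nabla h_{\mathrm r}(\hat\alpha_1,\check\alpha_1)-\nabla h_{\mathrm r}(\hat\alpha_2,\check\alpha_2)\|_2
\le\sqrt2\,L_\star\big(\|\hat\alpha_1-\hat\alpha_2\|_2+\|\check\alpha_1-\check\alpha_2\|_2\big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:svr}.
\end{proof}

\noindent{\bf Remark:} \citet{liu} prove this inequality with $4\kappa\big(n+9nC^2\|K\|_{\Fro}/(4\eta)\big)$ in place of $\sqrt2L_\star$, so Theorem~\ref{thm:svr} contains their regression theorem.

\section{Conclusion}\label{sec:conc}

The smoothness of the DANK objective comes from a convex splitting of the polynomial $q$. Without the low-rank regularizer, $f$ equals $q$. The regularizer subtracts a convex function $g$ and leaves a convex function $f$, so it can only reduce curvature. This proves the classification and regression theorems of \citet{liu}, with improved constants and without any estimate on the learned matrix.

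\appendix
\section{Proofs of the Lipschitz Bounds}\label{app}

\subsection{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
\begin{proof}
Fix a subgradient $b$ of $g$ at $u$. If $a$ is a subgradient of $f$ at $u$, then $a+b$ is a subgradient of $q$, so $a=\nabla q(u)-b$. Thus $f$ has a unique subgradient at every point and is continuously differentiable. (This step also appears in \citealp{pv}.)

Let $f_\delta,g_\delta,q_\delta$ be the convolutions of $f,g,q$ with a smooth probability density supported in the ball of radius $\delta$ about the origin. Then $f_\delta$ and $g_\delta$ are smooth and convex, and their sum is $q_\delta$. Hence $0\preceq\nabla^2f_\delta\preceq\nabla^2q_\delta$, and integration along $[u,v]$ gives
\[
\|\nabla f_\delta(u)-\nabla f_\delta(v)\|_2\le\max_{z\in[u,v]}\|\nabla^2q_\delta(z)\|_2\,\|u-v\|_2.
\]
Since $\nabla f$ and $\nabla^2q$ are continuous, $\nabla f_\delta\to\nabla f$ and $\nabla^2q_\delta\to\nabla^2q$ uniformly on compact sets as $\delta\to0$. The claim follows.
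\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $u\in[-C,C]^n$ and $d\in\R^n$. Differentiating \eqref{eq:q} twice and using $2|d_id_j|\le d_i^2+d_j^2$, we get
\begin{align*}
d^\top\nabla^2q(u)\,d
&=d^\top Kd+\frac1{8\eta}\sum_{i,j}K_{ij}^2\big(u_j^2d_i^2+4u_iu_jd_id_j+u_i^2d_j^2\big)\\
&\le\|K\|_2\|d\|_2^2+\frac{3C^2}{8\eta}\sum_{i,j}K_{ij}^2\big(d_i^2+d_j^2\big)\ \le\ L_\star\|d\|_2^2.
\end{align*}
The Hessian is PSD because $q=f+g$ is convex, so $\|\nabla^2q(u)\|_2\le L_\star$. By Lemmas~\ref{lem:convex} and~\ref{lem:sum}, $f$ is continuously differentiable and
\begin{equation}\label{eq:flip}
\|\nabla f(u)-\nabla f(v)\|_2\le L_\star\|u-v\|_2\qquad\text{for all }u,v\in[-C,C]^n.
\end{equation}
By Lemma~\ref{lem:value}, $h(\alpha)=\one^\top\alpha+\eta n^2-f(Y\alpha)$. The matrix $Y$ is orthogonal and preserves $[-C,C]^n$, so $\nabla h$ satisfies the same bound.

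It remains to compare constants. We have $\|K\|_2\le\tr K\le n\kappa$. Also $K^2\preceq\|K\|_2K$, and so $\sum_jK_{ij}^2=(K^2)_{ii}\le\kappa\|K\|_2\le\kappa\|K\|_{\Fro}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:svr}}\label{app:svr}
\begin{proof}
By Lemma~\ref{lem:value}, $h_{\mathrm r}$ is an affine function minus $f(u)$, where $u=\hat\alpha-\check\alpha$. Its gradient is therefore a constant vector plus $(-\nabla f(u),\nabla f(u))$. The points $u_k=\hat\alpha_k-\check\alpha_k$, $k=1,2$, lie in $[-C,C]^n$. By \eqref{eq:flip}, the two gradients differ in norm by at most $\sqrt2L_\star\|u_1-u_2\|_2$, and the triangle inequality finishes the proof.
\end{proof}

\end{document}
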